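\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title[Entanglement of sampled quantum correlations]{Entanglement of sampled quantum correlations: the constant ratio regime and the extremality threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\gamma=(\langle u_i,v_j\rangle)_{i,j=1}^n$ be the quantum correlation defined by $2n$ independent uniform unit vectors of $\R^m$. Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva proved that $\gamma$ is nonlocal with high probability when $m/n$ is a small constant. We determine, up to universal factors, how much entanglement it needs in this regime. If $m/n\to\alpha\in(0,1)$ and shared randomness is free, then with probability tending to one $\lfloor \frac1\alpha+\frac12\rfloor$ EPR pairs reproduce $\gamma$ exactly, while every finite dimensional realization uses at least $\frac1{1000\alpha}-3$ ebits. In particular, the local dimension required is exponential in $1/\alpha$. The lower bound rests on a dimension-free transportation estimate for adaptively chosen projections of a gaussian sample. We also show that at $n=m(m+1)/2$, within a window of order $m$, $\gamma$ passes from the interior of the quantum set to being an exposed point which certifies $\lfloor m/2\rfloor$ EPR pairs.
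\end{abstract}

\maketitle

\section*{Introduction}

The violation of a Bell inequality \cite{Bell} shows that two separated observers share entanglement, whatever the inner workings of their devices. The observed statistics may reveal more than this, since they can also bound from below the dimension of the shared state \cite{Brunner} or its entanglement entropy. Such bounds are usually obtained for carefully designed correlations. In this work we study them for correlations chosen at random.

Suppose that Alice and Bob share a pure state on $\C^d\otimes\C^d$ and that each of them has $n$ dichotomic measurements. After passing to Schmidt bases and transposing Bob's observables, their correlation matrix takes the form
\begin{equation}\label{pure}
\gamma_{i,j}=\tr(A_iKB_jK),\qquad i,j=1,\dots,n,
\end{equation}
where $A_i,B_j$ are self-adjoint contractions on $\C^d$ and $K\geq0$ satisfies $\tr K^2=1$. We call $(K,A,B)$ a \emph{pure strategy} of dimension $d$. Its entanglement entropy, measured in ebits, is $\Ent(K)=-\tr(K^2\log_2K^2)$.

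Let $\Q_d$ be the convex hull of the matrices (\ref{pure}). This compact set consists of the correlations available in local dimension $d$ with mixed states and unlimited shared randomness. Thus $\Q_1=\mathcal L$ is the set of \emph{local} correlations and $\Q=\bigcup_d\Q_d$ is the set of \emph{quantum} correlations. For $\gamma\in\Q$ we also define
$$E(\gamma)=\inf\sum_sp_s\Ent(K_s),$$
where the infimum runs over all ways of writing $\gamma$ as a finite convex combination, with weights $p_s$, of correlations of pure strategies $(K_s,A_s,B_s)$ of arbitrary finite dimensions. Every finite dimensional state which produces $\gamma$ has entanglement of formation at least $E(\gamma)$, and $E(\gamma)\leq\log_2d$ on $\Q_d$.

By a theorem of Tsirelson \cite{Tsirelson}, $\Q$ is also the set of matrices
\begin{equation}\label{model}
\gamma=(\langle u_i,v_j\rangle)_{i,j=1}^n
\end{equation}
given by unit vectors of a real Hilbert space, and $\lfloor m/2\rfloor$ EPR pairs suffice when the vectors lie in $\R^m$. Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva \cite{GJPV} proposed to sample these $2n$ vectors independently and uniformly from the unit sphere of $\R^m$. For $m/n\to\alpha$ they showed that, with probability tending to one, $\gamma$ is nonlocal if $\alpha\leq0.004$ and local if $\alpha>2$. The first constant was raised to $0.1269$ in \cite{GLPV}.

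Nonlocality only excludes dimension one, while Tsirelson's construction uses a dimension exponential in $n$. How far can the conclusion of \cite{GJPV} be strengthened? Our main result answers this question up to a constant factor in the number of qubits.

\begin{theorem}\label{main}
Fix $\alpha>0$ and an integer $q\geq0$. Let $n\to\infty$ with $m/n\to\alpha$, and let $\gamma$ be given by (\ref{model}), where the $2n$ vectors are independent and uniform on the unit sphere of $\R^m$. The following statements hold with probability tending to one.
\begin{itemize}
\item[a)] If $\alpha\leq\frac{1}{200(2q+1)}$, then $\gamma\notin\Q_{2^q}$. Moreover, for every $\alpha$,
$$E(\gamma)\geq\frac1{1000\,\alpha}-3.$$
\item[b)] If $\alpha>\frac{2}{2q+1}$, then $\gamma$ can be reproduced exactly with $q$ EPR pairs and shared randomness. In particular, for every $\alpha$,
$$E(\gamma)\leq\frac1\alpha+\frac12.$$
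\end{itemize}
\end{theorem}

So the sampling procedure defeats every fixed dimension $d$, and it does so as soon as the number of measurements is a large multiple of $m\log d$. Part b) shows that this order cannot be improved. We have not optimized the constants in part a), and for $q=0$ the constant of \cite{GLPV} is better than ours. The content of the theorem is the dependence on $q$, and the fact that high dimensional states with little entanglement do not help.

For fixed $m$, the entanglement cannot keep growing with $n$, because $E(\gamma)\leq\lfloor m/2\rfloor$. Our second result locates the point where this ceiling is reached. Recall that a point of $\Q$ is \emph{exposed} if it is the only maximizer on $\Q$ of some linear (Bell) functional.

\begin{theorem}\label{second}
Let $m\geq2$ and $n\geq 1$, sample $\gamma$ as above, and set $N=m(m+1)/2$. The following statements hold with probability at least $1-3\exp\big(-\frac{(n-N)^2}{2(n+N)}\big)$.
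\begin{itemize}
\item[a)] If $n<N$, then $\gamma$ is an interior point of $\Q$ and $E(\gamma)<\lfloor m/2\rfloor$.
\item[b)] If $n>N$, then $\gamma$ is an exposed point of $\Q$ and $E(\gamma)=\lfloor m/2\rfloor$. Every finite dimensional pure state which produces $\gamma$ is, up to local isometries, the tensor product of $\lfloor m/2\rfloor$ EPR pairs with another state.
\end{itemize}
\end{theorem}

Between the two regimes our information is only qualitative. Passing to a submatrix cannot increase $E$, so we may compare $\gamma$ with a sample of size $Cm\times Cm$ for a fixed integer $C$. Together with Theorem \ref{main} and Tsirelson's bound, this shows that, for any sequence $m=m(n)$, $E(\gamma)$ tends to infinity in probability if and only if $\min\{m,n/m\}\to\infty$. We do not know whether $E(\gamma)$ has order $n/m$ throughout the range $m\ll n\leq N$.

Earlier lower bounds in the dichotomic setting concern specific correlations on or near the boundary of $\Q$. Tsirelson \cite{Tsirelson} showed that extreme points force Clifford relations among the observables (see also \cite{Slofstra,GLL}). Theorem \ref{second} combines his argument with a counting theorem of Wendel and Cover. Bri\"et, Buhrman and Toner \cite{BBT} took all points of the sphere, or a fine net of it, as measurements, and proved that $\epsilon$-optimal strategies for the inner product functional need dimension polynomial in $1/\epsilon$. Ostrev and Vidick \cite{OV} obtained $\Omega(\epsilon^{-1/5})$ ebits for games of Slofstra \cite{Slofstra}, which contain a CHSH test for each pair of Alice's observables. They also proved that $O(1/\epsilon)$ EPR pairs suffice to play any XOR game $\epsilon$-optimally.

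The situation in Theorem \ref{main} is different. The correlation is an interior point of $\Q$, and the sampled vectors are pairwise almost orthogonal. One can show that the observables must depend almost linearly on the vectors, say $A_i\approx\sum_l u_{i,l}X_l$. However, the $2n$ conditions saying that these combinations are almost unitary are far too few to determine the $m(m+1)/2$ anticommutators of the $X_l$, which may be chosen after seeing the sample.

We get around this with a coupling (Theorem \ref{coupling}). It shows that a low dimensional linear image of the sample, however it is chosen, is within relative distance about $2\sqrt\alpha$ of a gaussian law. Montanari and Zhou \cite{MZ} proved estimates of this kind for orthogonal projections. Our linear maps take values in a space of dimension $d^2$ and may be far from isotropic, so a direct use of their bound could lose a factor $d$, and with it the exponential dependence on $1/\alpha$. The coupling reduces the question to a gaussian version of the functional of \cite{BBT}. There we follow the route of \cite{OV}, from CHSH to approximate anticommutation, and conclude by estimating the entropy of a random walk.

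Section \ref{prelim} collects the known results that we need, and Section \ref{sec:coupling} contains the coupling. Parts a) and b) of Theorem \ref{main} are proved in Sections \ref{sec:lower} and \ref{sec:upper}, and Theorem \ref{second} in Section \ref{sec:extreme}.

\section{Preliminary results}\label{prelim}

We write $\|\cdot\|$ for the euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm, with inner product $\langle Y,Z\rangle=\tr(Y^*Z)$. For a random scalar or matrix $Y$ we set $\|Y\|_{L_2}=(\E\|Y\|_2^2)^{1/2}$. \emph{With high probability} means with probability tending to one as $n\to\infty$ and $m/n\to\alpha$.

Let $G,H$ be independent $n\times m$ matrices with independent standard gaussian entries and rows $g_i,h_j$. We take $u_i=g_i/\|g_i\|$ and $v_j=h_j/\|h_j\|$, so that
$$\gamma=\tfrac1m\Lambda_1GH^T\Lambda_2,\qquad \Lambda_1=\mathrm{diag}\big(\sqrt m/\|g_i\|\big),\quad\Lambda_2=\mathrm{diag}\big(\sqrt m/\|h_j\|\big).$$
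By gaussian concentration, $\|\Lambda_1-\Id\|$ and $\|\Lambda_2-\Id\|$ tend to $0$ in probability. We also use the standard estimates of \cite{DS}: $\E\|G\|^4=O(n^2)$, $\|G\|/\sqrt n\to1+\sqrt\alpha$ in probability and, for $\alpha<1$, the smallest singular value of $G/\sqrt n$ tends to $1-\sqrt\alpha$ in probability.

The following classical facts about Clifford algebras underlie Tsirelson's theorem.

\begin{prop}[see \cite{Tsirelson,Slofstra}]\label{clifford}
There exist $2q+1$ anticommuting self-adjoint unitaries on $\C^{2^q}$. Consequently, if $x_i,y_j$ lie in the unit ball of $\R^{2q+1}$, then $(\langle x_i,y_j\rangle)_{i,j}$ can be produced with $q$ EPR pairs. Conversely, the dimension of a finite dimensional space carrying $m$ anticommuting self-adjoint unitaries is a multiple of $2^{\lfloor m/2\rfloor}$.
\end{prop}

Small error terms will be absorbed by means of the next lemma.

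\begin{lemma}[{\cite[Lemma 3.3]{GJPV}}]\label{local}
A real $n\times n$ matrix whose rows have euclidean norm at most $1/\sqrt2$ is local.
\end{lemma}

We will also use the usual consequence of the Hermite expansion.

\begin{lemma}\label{hermite}
Let $F$ be a bounded odd measurable map from $\R^p$ to a finite dimensional real space with a positive semidefinite symmetric form $[\cdot,\cdot]$. There exist $c_1,c_3,c_5,\ldots\geq0$ such that, for jointly gaussian standard vectors $\xi,\zeta$ with $\E\,\xi\zeta^T=r\,\Id$,
$$\E[F(\xi),F(\zeta)]=\sum_{j\text{ odd}}c_jr^j,\qquad -1\leq r\leq1.$$
Moreover, $c_1=\sum_{l=1}^p[F_l,F_l]$, where $F_l=\E\,\xi_lF(\xi)$.
\end{lemma}

The next proposition gives the position of $\gamma$ inside $\Q$. It is essentially known: part (ii) comes from \cite{GLPV}, and part (i) is an instance of the computation of fractional moments from the $S$-transform in \cite{HM}.

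\begin{prop}\label{tracenorm}
Let $0<\alpha<1$.
\begin{itemize}
\item[(i)] $\|\gamma\|_1/n\to1-\alpha/4$ in probability.
\item[(ii)] For every fixed $t>1-\alpha/4$, with high probability there exist unit vectors $x_i,y_j$ such that $\gamma_{i,j}=t\langle x_i,y_j\rangle$ for all $i,j$.
\end{itemize}
\end{prop}

\begin{proof}
Let $T=GH^T/m$. Then $\|T\|_1/n=\frac1m\sum_{l=1}^m\sqrt{\lambda_l}$, where the $\lambda_l$ are the eigenvalues of $(G^TG/n)(H^TH/n)$. They are uniformly bounded with high probability. Their empirical law converges to the free multiplicative square $\nu$ of the Marchenko--Pastur law with mean $1$ and variance $\alpha$. The measure $\nu$ has no atom at $0$, and its $S$-transform is $(1+\alpha z)^{-2}$ (see \cite{MS}). Explicitly, $w(s)=\int\frac{sx}{1+sx}\,d\nu(x)$ maps $(0,\infty)$ onto $(0,1)$, with inverse
$$s(w)=\frac{w}{(1-w)(1-\alpha w)^2}.$$
Since $\sqrt x=\frac1\pi\int_0^\infty\frac{sx}{1+sx}s^{-3/2}ds$, an integration by parts gives
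$$\int\sqrt x\,d\nu(x)=\frac2\pi\int_0^1s(w)^{-1/2}dw=\frac2\pi\int_0^1\sqrt{\frac{1-w}w}\,(1-\alpha w)\,dw=1-\frac\alpha4.$$
As $\gamma=\Lambda_1T\Lambda_2$, this proves (i).

The law of $T$ is invariant under left and right multiplication by orthogonal matrices, and $\|T\|=O(\|T\|_1/n)$ with high probability. Under these hypotheses, \cite[Proposition 2.3]{GLPV} states that with high probability $T_{i,j}=\langle x_i',y_j'\rangle$ for vectors of squared norm at most $(1+o(1))\|T\|_1/n$. The same then holds for $\gamma$. We divide the vectors by $\sqrt t$ and complete them to unit vectors with $2n$ new, mutually orthogonal components.
\end{proof}

We denote by $D(\cdot\|\cdot)$ the relative entropy, classical or quantum, and by $I(\cdot\,;\cdot)$ the mutual information, both with natural logarithms. Their basic properties (chain rule, convexity and data processing) will be used freely. Let $\mathcal N_j$ be the standard gaussian law on $\R^j$. We need Talagrand's transportation inequality in the form provided by its original proof \cite{Talagrand}, in which a single coupling works for all initial segments.

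\begin{lemma}\label{talagrand}
Let $Z$ be a random vector in $\R^L$ whose law has finite relative entropy with respect to $\mathcal N_L$. There exists a standard gaussian vector $\xi$, which is a function of $Z$, such that for every $j\leq L$,
$$\sum_{i=1}^j\E(Z_i-\xi_i)^2\leq2D\big(\mathrm{Law}(Z_1,\dots,Z_j)\,\|\,\mathcal N_j\big).$$
\end{lemma}

\begin{proof}
Let $\xi_i$ be the image of $Z_i$ under the monotone map sending its conditional law given $Z_1,\dots,Z_{i-1}$ to $\mathcal N_1$. Then $\xi_i$ is standard gaussian and independent of $Z_1,\dots,Z_{i-1}$, hence of $\xi_1,\dots,\xi_{i-1}$. By the one dimensional inequality of \cite{Talagrand}, the conditional expectation of $(Z_i-\xi_i)^2$ is at most twice the relative entropy of that conditional law with respect to $\mathcal N_1$. The chain rule finishes the proof.
\end{proof}

Finally, we recall the counting theorem behind Theorem \ref{second}. Here $S_M$ denotes a binomial variable with parameters $M$ and $1/2$.

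\begin{theorem}[Wendel \cite{Wendel}, Cover \cite{Cover}]\label{wendel}
Let $z_1,\dots,z_M\in\R^N$ be such that any $N$ or fewer of them are linearly independent, and multiply them by independent uniform signs. The probability that some linear functional is strictly positive on all the resulting vectors is $\Pr(S_{M-1}\leq N-1)$.
\end{theorem}

\section{A coupling for adaptive projections of a gaussian sample}\label{sec:coupling}

The important feature of the next result is that the constant $4$ depends neither on $p$ nor on the weights. It cannot be replaced by a number smaller than $1$, as one sees by taking $p=1$ and the top right singular vector of $G$.

\begin{theorem}\label{coupling}
Fix $p\in\mathbb N$ and $\lambda_1,\dots,\lambda_p,\delta>0$, and let $m/n\to\alpha>0$. For each $n$, let $w_1,\dots,w_p\in\R^m$ be orthonormal vectors which are measurable functions of $G$, and let $\iota$ be uniform in $\{1,\dots,n\}$ and independent of $G$. Then, for all large $n$, there exists a standard gaussian vector $\eta\in\R^p$, on an extension of the probability space, such that
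$$\sum_{l=1}^p\lambda_l\,\E\big(\langle w_l,g_\iota\rangle-\eta_l\big)^2\leq(4\alpha+\delta)\sum_{l=1}^p\lambda_l.$$
\end{theorem}

The idea is to split each $w_l$ into pieces of geometrically decreasing size, each of which carries little information about $G$, and to transport all the pieces in order of importance. Measuring adaptivity by mutual information, scale by scale or sample by sample, is familiar in learning theory \cite{AAV,BZV}.

\begin{proof}
Fix $\kappa\in(0,1)$ and $J\in\mathbb N$, and put $\rho=\sqrt{1-\kappa^2}$. For $1\leq l\leq p$ and $0\leq s<J$, let $\zeta_{l,s}\in\R^m$ be centered gaussian vectors with covariance $\Id/m$, independent of each other and of $(G,\iota)$. Starting from $r_{l,0}=w_l$, define
$$y_{l,s}=\rho\,r_{l,s}+\kappa\,\zeta_{l,s},\qquad r_{l,s+1}=\kappa\,r_{l,s}-\rho\,\zeta_{l,s}.$$
Then $\E\|y_{l,s}\|^2=1$ and $r_{l,s}=\rho y_{l,s}+\kappa r_{l,s+1}$, so that
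\begin{equation}\label{expansion}
w_l=\sum_{s<J}\rho\kappa^sy_{l,s}+\kappa^Jr_{l,J}.
\end{equation}
The family formed by the $y_{l,s}$ and the $r_{l,J}$ is obtained from the family formed by the $w_l$ and the $\zeta_{l,s}$ through a fixed orthogonal matrix. Hence its Gram matrix tends to the identity in probability, with all moments bounded.

List the $L=pJ$ pairs $(l,s)$ so that the weights $\lambda_l\kappa^s$ are nonincreasing. In particular, $(l,s)$ precedes $(l,s+1)$. We use a pair and its position $j$ in the list interchangeably as an index, and call the weights $\beta_1\geq\dots\geq\beta_L$. Let $e_1,\dots,e_L$ be the Gram--Schmidt orthonormalization of $y_1,\dots,y_L$, which is almost surely defined for $m\geq L$. By the previous paragraph, $\E\|e_j-y_j\|^4\to0$.

We first bound the information carried by each $y_j$. If $j=(l,s)$, then $G,y_1,\dots,y_{j-1}$ determine $r_{l,s}$ and are independent of $\zeta_j$. Moreover, $\zeta_j$ has the largest differential entropy $h$ among random vectors of mean square norm $1$. Therefore
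$$I(G;y_j\mid y_1,\dots,y_{j-1})\leq h(y_j)-h(\kappa\zeta_j)\leq m\ln(1/\kappa).$$
Since the rows of $G$ are independent, it follows that
$$\sum_{i=1}^nI(g_i;y_1,\dots,y_j)\leq I(G;y_1,\dots,y_j)\leq jm\ln(1/\kappa).$$

Set $Z_j=\langle e_j,g_\iota\rangle$. The vectors $e_1,\dots,e_j$ are functions of $y_1,\dots,y_j$. If $g_i$ were independent of the latter, then $(\langle e_1,g_i\rangle,\dots,\langle e_j,g_i\rangle)$ would have law $\mathcal N_j$. By convexity and data processing,
$$D\big(\mathrm{Law}(Z_1,\dots,Z_j)\,\|\,\mathcal N_j\big)\leq\frac1n\sum_{i=1}^nI(g_i;y_1,\dots,y_j)\leq j\,\frac mn\ln(1/\kappa).$$
Let $\xi$ be given by Lemma \ref{talagrand}, and write $\theta=2\frac mn\ln(1/\kappa)$. Then $\sum_{i\leq j}\E(Z_i-\xi_i)^2\leq\theta j$ for every $j$. As the weights are nonincreasing, summation by parts yields
\begin{equation}\label{abel}
\sum_{j=1}^L\beta_j\,\E(Z_j-\xi_j)^2\leq\theta\sum_{j=1}^L\beta_j\leq\frac\theta{1-\kappa}\sum_{l=1}^p\lambda_l.
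\end{equation}

Now take new independent standard gaussian variables $\xi_1',\dots,\xi_p'$ and define
$$\eta_l=\sum_{s<J}\rho\kappa^s\xi_{l,s}+\kappa^J\xi_l'.$$
The vector $\eta$ is standard gaussian. By (\ref{expansion}),
$$\langle w_l,g_\iota\rangle-\eta_l=\sum_{s<J}\rho\kappa^s(Z_{l,s}-\xi_{l,s})+\langle b_l,g_\iota\rangle-\kappa^J\xi_l',$$
where $b_l=\sum_{s<J}\rho\kappa^s(y_{l,s}-e_{l,s})+\kappa^Jr_{l,J}$. We have
$$\E\langle b_l,g_\iota\rangle^2=\frac1n\E\|Gb_l\|^2\leq\frac1n\big(\E\|G\|^4\big)^{1/2}\big(\E\|b_l\|^4\big)^{1/2}.$$
So $\langle b_l,g_\iota\rangle-\kappa^J\xi_l'$ has $L_2$ norm at most $C\kappa^J+o(1)$, with $C$ depending only on $\alpha$. For the main term, the Cauchy--Schwarz inequality and (\ref{abel}) give
\begin{align*}
\sum_l\lambda_l\,\E\Big(\sum_{s<J}\rho\kappa^s(Z_{l,s}-\xi_{l,s})\Big)^2&\leq\frac{\rho^2}{1-\kappa}\sum_j\beta_j\,\E(Z_j-\xi_j)^2\\
&\leq\frac{2(1+\kappa)\ln(1/\kappa)}{1-\kappa}\cdot\frac mn\sum_l\lambda_l.
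\end{align*}
The first factor in the last line tends to $4$ as $\kappa\to1$. It remains to choose $\kappa$ close to $1$, then $J$ large, and then $n$ large.
\end{proof}

We will apply the theorem in the following uniform form. For a matrix $W$ we write $|W|=(W^TW)^{1/2}$.

\begin{cor}\label{uniform}
Fix $p\in\mathbb N$, $R,\delta>0$ and a $1$-Lipschitz function $f:\R^p\to[0,\infty)$. With high probability, every $m\times p$ matrix $W$ with $\|W\|_2\leq R$ satisfies
$$\Big(\frac1n\sum_{i=1}^nf(W^Tg_i)^2\Big)^{1/2}\geq\Big(\int f(|W|x)^2\,d\mathcal N_p(x)\Big)^{1/2}-2\sqrt\alpha\,\|W\|_2-\delta.$$
\end{cor}

\begin{proof}
For $m\geq p$ we can write $W=OS$ with $S=|W|$ and $O^TO=\Id$. Put
$$F_S(G)=\min_{O^TO=\Id}\Big(\frac1n\sum_{i=1}^nf(SO^Tg_i)^2\Big)^{1/2}.$$
First fix a positive definite $S$ and choose a measurable minimizer $O=O(G)$. We work in an eigenbasis of $S$ and apply Theorem \ref{coupling} to the columns of $O$, with the eigenvalues of $S^2$ as weights. Since $f$ is $1$-Lipschitz,
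$$\|F_S\|_{L_2}=\|f(SO^Tg_\iota)\|_{L_2}\geq\|f(S\eta)\|_{L_2}-2\sqrt\alpha\,\|S\|_2-o(1).$$
The function $F_S$ is Lipschitz in $G$, for the Hilbert--Schmidt norm, with constant $\|S\|/\sqrt n$. By the gaussian Poincar\'e inequality its variance tends to zero. So, with high probability, the required bound holds with $\delta/2$ in place of $\delta$ for all $W$ such that $|W|=S$.

Finally, $|F_S-F_{S'}|\leq n^{-1/2}\|G\|\,\|S-S'\|_2$, and the right hand side of the required bound is a Lipschitz function of $S$. We conclude by taking a sufficiently fine finite net, independent of $n$ and made of positive definite matrices, in $\{S\geq0:\|S\|_2\leq R\}$.
\end{proof}

\section{A lower bound for the entanglement: Part a) of Theorem \ref{main}}\label{sec:lower}

The proof has three steps. We first show that $d\times d$ observables cannot depend almost linearly on a gaussian vector, unless the error is at least
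$$\epsilon_d=\frac1{25(2\log_2d+1)}.$$
Corollary \ref{uniform} then transfers this obstruction to the sample. Finally, Proposition \ref{tracenorm} shows that any realization of $\gamma$ is almost linear on the sample, with average error at most about $\alpha/4$.

We begin by bounding the dimension of almost anticommuting observables. The point is that applying them one after another, in random order, keeps producing entropy for a long time.

\begin{lemma}\label{walk}
Let $K\geq0$ be a $d\times d$ matrix with $\|K\|_2=1$, and let $A,A'$ be independent, identically distributed random self-adjoint unitaries on $\C^d$. If $\epsilon>0$ and
\begin{equation}\label{almost}
\|AK-KA\|_{L_2}^2\leq2\epsilon,\qquad\|A'AK+AKA'\|_{L_2}^2\leq32\epsilon,
\end{equation}
then $\epsilon\geq\epsilon_d$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon\leq1/25$. The map $\Phi(Y)=\E\,AYA$ is a self-adjoint contraction of the Hilbert space $M_d(\C)$, it commutes with taking adjoints, and
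$$\langle Y,(1\pm\Phi)Y\rangle=\tfrac12\E\|AY\pm YA\|_2^2$$
for every fixed $Y$. Given $t\geq0$, let $W$ be a product of $\ell$ independent copies of $A$, where $\ell$ is a Poisson variable of mean $t$, and let $s=(-1)^\ell$. We take $(W,s)$ independent of $A$. Then
$$\E\,WYW^*=e^{-t(1-\Phi)}Y,\qquad\E\,sWYW^*=e^{-t(1+\Phi)}Y=:T_tY.$$

We first estimate the real number $r(t)=\E\,s\langle WK,AWKA\rangle$, which satisfies
$$2-2r(t)=\|AWKW^*-sWKAW^*\|_{L_2}^2.$$
We compare both terms on the right with $AK$. From $e^{-x}\geq1-x$ and (\ref{almost}),
$$\|AWKW^*-AK\|_{L_2}^2=2-2\langle K,e^{-t(1-\Phi)}K\rangle\leq2t\epsilon.$$
Since $0\leq T_t\leq1$ and $T_t$ commutes with taking adjoints, every $Y$ with $\|Y\|_2=1$ satisfies
\begin{align*}
\mathrm{Re}\langle Y,T_tY^*\rangle&=\langle Y,T_tY\rangle-\tfrac12\langle Y-Y^*,T_t(Y-Y^*)\rangle\\
&\geq1-t\langle Y,(1+\Phi)Y\rangle-\tfrac12\|Y-Y^*\|_2^2.
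\end{align*}
Taking $Y=AK$ and averaging over $A$, we obtain from (\ref{almost})
$$\|AK-sWKAW^*\|_{L_2}^2=2-2\,\E\,\mathrm{Re}\langle AK,T_t(KA)\rangle\leq2\epsilon(16t+1).$$
The triangle inequality and $(a+b)^2\leq5a^2+\frac54b^2$ now give
\begin{equation}\label{rt}
r(t)\geq1-\tfrac54\epsilon-25\epsilon t\geq0.95-25\epsilon t.
\end{equation}

Consider next the Hilbert space $M_d(\C)\otimes\C^2$, of dimension $2d^2$, where $\C^2$ has the orthonormal basis $e_1,e_{-1}$. Let $\sigma_t$ be the expectation of the projection onto the unit vector $WK\otimes e_s$. The formulas
$$U_A(Y\otimes e_s)=AY\otimes e_{-s},\qquad J_A(Y\otimes e_s)=s\,AYA\otimes e_s$$
define anticommuting self-adjoint unitaries, and
$$\tfrac d{dt}\sigma_t=\E\,U_A\sigma_tU_A-\sigma_t,\qquad\E\tr(J_A\sigma_t)=r(t).$$
For $t>0$ all Poisson weights are positive. Hence the support of $\sigma_t$ does not depend on $t$, and it almost surely contains the support of $U_A\sigma_tU_A$. We may therefore differentiate the entropy $\mathcal S(t)=-\tr(\sigma_t\ln\sigma_t)$ on this support, and we find
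$$\mathcal S'(t)=\E\,D(U_A\sigma_tU_A\,\|\,\sigma_t).$$

The $\pm1$ valued observable $J_A$ has opposite means in the states $\sigma_t$ and $U_A\sigma_tU_A$. The relative entropy between two signs with means $-r$ and $r$ is $\varphi(r)=r\ln\frac{1+r}{1-r}$, a convex function which increases on $[0,1)$. Data processing and Jensen's inequality give $\mathcal S'(t)\geq\varphi(r(t))$. Since $0\leq\mathcal S\leq\ln(2d^2)$, we deduce from (\ref{rt}) that
$$\ln(2d^2)\geq\frac1{25\epsilon}\int_0^{0.95}\varphi(r)\,dr=\frac1{25\epsilon}\Big(0.95-\frac{1-0.95^2}2\ln39\Big)>\frac{0.77}{25\epsilon}>\frac{\ln2}{25\epsilon}.$$
This is the desired bound.
\end{proof}

\begin{prop}\label{gaussian}
Let $K\geq0$ be a $d\times d$ matrix with $\|K\|_2=1$. Let $F$ be a measurable map from $\R^p$ to the self-adjoint contractions on $\C^d$, and let $X_l=\E\,\xi_lF(\xi)$, where $\xi$ is standard gaussian. Then
$$\sum_{l=1}^p\tr(X_lKX_lK)\leq1-\epsilon_d.$$
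\end{prop}

\begin{proof}
The form $[Y,Z]=\tr(YKZK)$ is real, symmetric and positive semidefinite on self-adjoint matrices. Write $\omega(F)=\sum_l[X_l,X_l]$ and $X(\xi)=\sum_l\xi_lX_l$. Let $\hat F(\xi)$ be the sign of $KX(\xi)K$, defined to be $\sign(\xi_1)$ on its kernel. By the choice of $\hat F$ and the Cauchy--Schwarz inequality,
$$\omega(F)=\E[F(\xi),X(\xi)]\leq\E[\hat F(\xi),X(\xi)]\leq\omega(\hat F)^{1/2}\omega(F)^{1/2}.$$
So we may assume that $F$ is odd and that its values are self-adjoint unitaries, almost everywhere. Suppose that $\omega(F)\geq1-\epsilon$ with $0<\epsilon<1$. By Lemma \ref{walk}, it suffices to prove (\ref{almost}) for $A=F(\xi)$ and $A'=F(\xi')$, where $\xi'$ is an independent copy of $\xi$.

We complete $A,A'$ to a CHSH configuration by setting
$$B_\pm=F\Big(\frac{\xi\pm\xi'}{\sqrt2}\Big),\qquad C=\frac{B_++B_-}{\sqrt2},\qquad C'=\frac{B_+-B_-}{\sqrt2}.$$
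The matrices $B_\pm$ are independent and centered, so $\E C^2=\E C'^2=\Id$. By Lemma \ref{hermite}, each of $\E[A,A]$, $\E[A,C]$ and $\E[A',C']$ is at least $1-\epsilon$. The same is true for the form $\mathrm{Re}\tr(YK^2Z)$, because $\tr(YK^2Y)\geq[Y,Y]$. Expanding the squares, we get
\begin{equation}\label{close}
\|AK-KA\|_{L_2}^2\leq2\epsilon,\qquad\|AK-KC\|_{L_2}^2\leq2\epsilon,\qquad\|KA'-KC'\|_{L_2}^2\leq2\epsilon.
\end{equation}

The relations $C^2+C'^2=2\,\Id$ and $CC'+C'C=0$ give the familiar identity for the CHSH operator (see \cite{BP})
$$\|AKC+A'KC'\|_2^2+\|A'KC+AKC'\|_2^2=4.$$
Since $\|AKC+A'KC'\|_{L_2}\geq\E\langle K,AKC+A'KC'\rangle\geq2(1-\epsilon)$, it follows that $\|A'KC+AKC'\|_{L_2}^2\leq8\epsilon$. Finally,
$$A'AK+AKA'=(A'KC+AKC')+A'(AK-KC)+A(KA'-KC').$$
By (\ref{close}), the $L_2$ norm of this matrix is at most $\sqrt{8\epsilon}+2\sqrt{2\epsilon}=\sqrt{32\epsilon}$.
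\end{proof}

We now return to the sample. Let $P$ and $Q$ be the orthogonal projections of $\R^n$ onto the column spaces of $\Lambda_1G$ and $\Lambda_2H$. For a matrix $K\geq0$, not necessarily normalized, and self-adjoint contractions $A=(A_i)_{i=1}^n$ of the same size, we define
$$\Delta_P(K,A)=\|K\|_2^2-\frac1n\sum_{i,j=1}^nP_{i,j}\tr(A_iKA_jK),$$
and we define $\Delta_Q$ in the same way. We identify the self-adjoint $d\times d$ matrices isometrically with $\R^{d^2}$. If $a$ is the $n\times d^2$ matrix with rows $a_i=K^{1/2}A_iK^{1/2}$, then $\|a_i\|_2\leq\|K\|_2$ and
\begin{equation}\label{defect}
\Delta_P(K,A)=\|K\|_2^2-\frac1n\|Pa\|_2^2\geq0.
\end{equation}

\begin{prop}\label{sample}
Fix $d\in\mathbb N$, $\alpha\in(0,1)$ and $\delta>0$. With high probability, for all $K\geq0$ and all self-adjoint contractions $A_1,\dots,A_n$ on $\C^d$,
$$\Delta_P(K,A)^{1/2}\geq\Big(\sqrt{\epsilon_d}-\frac{2\sqrt\alpha}{1-\sqrt\alpha}-\delta\Big)\|K\|_2,$$
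and the same holds for $\Delta_Q$.
\end{prop}

\begin{proof}
By homogeneity we assume that $\|K\|_2=1$. For normalized $K,K'$, (\ref{defect}) gives
$$|\Delta_P(K,A)-\Delta_P(K',A)|\leq4\|K^{1/2}-K'^{1/2}\|_2.$$
By compactness it is therefore enough to treat one fixed $K$.

Let $\mathcal A\subset\R^{d^2}$ be the set of matrices $K^{1/2}YK^{1/2}$, with $Y$ a self-adjoint contraction, and define
$$f(z)=\min_{x\in\mathcal A}\big(1-2\langle x,z\rangle+\|z\|_2^2\big)^{1/2}.$$
This is the distance from $(z,0)$ to the set $\{(x,\sqrt{1-\|x\|_2^2}):x\in\mathcal A\}$, so $f$ is $1$-Lipschitz. The minimum is attained at $Y=\sign(K^{1/2}zK^{1/2})$.

Let $S$ be any real $d^2\times d^2$ matrix, with columns $S_l$. Apply Proposition \ref{gaussian} to the map sending $\xi$ to this minimizer for $z=S\xi$. We obtain
\begin{equation}\label{population}
\E f(S\xi)^2=1-2\sum_l\langle K^{1/2}X_lK^{1/2},S_l\rangle+\sum_l\|S_l\|_2^2\geq1-\sum_l\tr(X_lKX_lK)\geq\epsilon_d.
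\end{equation}

On the other hand, given $A$, let $z_1,\dots,z_n$ be the rows of $Pa$. Choosing $x=a_i$ in the definition of $f(z_i)$, we have
$$\frac1n\sum_{i=1}^nf(z_i)^2\leq1-\frac2n\langle a,Pa\rangle+\frac1n\|Pa\|_2^2=\Delta_P(K,A).$$
Write $Pa=\Lambda_1GW$, where $W$ is an $m\times d^2$ matrix. Since $\|Pa\|_2\leq\sqrt n$,
$$\|GW-Pa\|_2\leq\|\Lambda_1^{-1}-\Id\|\sqrt n=o(\sqrt n),\qquad\|W\|_2\leq\frac{1+o(1)}{1-\sqrt\alpha}.$$
These error terms are understood in probability, and they do not depend on $A$. As $f$ is $1$-Lipschitz,
$$\Delta_P(K,A)^{1/2}\geq\Big(\frac1n\sum_{i=1}^nf(W^Tg_i)^2\Big)^{1/2}-o(1).$$
Corollary \ref{uniform} and (\ref{population}) finish the proof.
\end{proof}

To pass from dimension to entropy we need to discard small Schmidt coefficients. This can be done without increasing $\Delta_P$.

\begin{lemma}\label{truncation}
For every $\tau\geq0$ we have $\Delta_P((K-\tau\,\Id)_+,A)\leq\Delta_P(K,A)$, and likewise for $\Delta_Q$.
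\end{lemma}

\begin{proof}
We work in a basis in which $K$ is diagonal, with entries $k_x$, and put
$$M_{x,y}=\frac1n\sum_{i,j}P_{i,j}(A_i)_{x,y}\overline{(A_j)_{x,y}}.$$
Since $P$ is real and $0\leq P\leq\Id$, the matrix $M$ is symmetric, its entries are nonnegative, and $\sum_yM_{x,y}\leq\frac1n\sum_i(A_i^2)_{x,x}\leq1$. Now
$$\Delta_P(K,A)=\sum_xk_x^2\Big(1-\sum_yM_{x,y}\Big)+\frac12\sum_{x,y}M_{x,y}(k_x-k_y)^2,$$
and no term increases when each $k_x$ is replaced by $(k_x-\tau)_+$.
\end{proof}

\begin{proof}[Proof of part a) of Theorem \ref{main}]
As in \cite{GLPV}, we take as Bell functional the partial isometry $\Pi$ in the polar decomposition of $\gamma$. It satisfies $\Pi=P\Pi Q$ and $\langle\Pi,\gamma\rangle=\|\gamma\|_1$. The correlation of a pure strategy $(K,A,B)$ is $ab^T$, where $a$ and $b$ have rows $K^{1/2}A_iK^{1/2}$ and $K^{1/2}B_jK^{1/2}$. By (\ref{defect}),
$$\frac1n\langle\Pi,ab^T\rangle\leq\frac1n\|Pa\|_2\|Qb\|_2\leq1-\frac{\Delta_P(K,A)+\Delta_Q(K,B)}2.$$
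Hence every convex decomposition of $\gamma$ into pure strategies satisfies
\begin{equation}\label{budget}
\sum_sp_s\,\frac{\Delta_P(K_s,A_s)+\Delta_Q(K_s,B_s)}2\leq1-\frac{\|\gamma\|_1}n.
\end{equation}
By Proposition \ref{tracenorm}, the right hand side tends to $\alpha/4$ in probability when $\alpha<1$.

Let $d=2^q$ and $\alpha\leq\frac1{200(2q+1)}$. Then $\sqrt{\epsilon_d}\geq\sqrt{8\alpha}>2.82\sqrt\alpha$ and $2/(1-\sqrt\alpha)<2.16$. By Proposition \ref{sample}, with high probability all pure strategies of dimension $d$ have $\Delta_P,\Delta_Q\geq(0.6)^2\alpha=0.36\alpha$. Together with (\ref{budget}), this shows that $\gamma\notin\Q_d$ with high probability.

For the second statement, set $E_0=\frac1{1000\alpha}-3$. We may assume that $E_0>0$, so that $\alpha<1/3000$ and $2/(1-\sqrt\alpha)<2.04$. Let $\tau=2^{-E_0-2}$ and $d=\lfloor\tau^{-2}\rfloor$. Then
$$2\log_2d+1\leq4E_0+9<\frac1{250\alpha},$$
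and hence $\sqrt{\epsilon_d}\geq\sqrt{10\alpha}>3.16\sqrt\alpha$. By Proposition \ref{sample}, with high probability
\begin{equation}\label{rank}
\Delta_P(K,A)\geq\alpha\|K\|_2^2\quad\text{and}\quad\Delta_Q(K,B)\geq\alpha\|K\|_2^2
\end{equation}
for all $K,A,B$ on $\C^d$. Compressing the observables to the support of $K$ changes neither side. So (\ref{rank}) then holds in every dimension, provided that $K$ has rank at most $d$.

Suppose that $\gamma$ has a decomposition with $\sum_sp_s\Ent(K_s)<E_0$, and let $k_{s,x}$ be the nonzero eigenvalues of $K_s$. The numbers $p_sk_{s,x}^2$ form a probability distribution under which $-\log_2k_{s,x}^2$ has mean less than $E_0$. By Markov's inequality, the pairs $(s,x)$ with $k_{s,x}\geq2^{-E_0}=4\tau$ have total probability at least $1/2$. Therefore the matrices $K_s'=(K_s-\tau\,\Id)_+$, which have rank at most $d$, satisfy
$$\sum_sp_s\|K_s'\|_2^2\geq\frac12\Big(\frac34\Big)^2=\frac9{32}.$$
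By Lemma \ref{truncation} and (\ref{rank}), the left hand side of (\ref{budget}) is at least $9\alpha/32>\alpha/4$. Thus, with high probability, no such decomposition exists.
\end{proof}

\section{An upper bound for the entanglement: Part b) of Theorem \ref{main}}\label{sec:upper}

Proposition \ref{tracenorm} leaves a margin of about $\alpha/4$ between $\gamma$ and the boundary of $\Q$. We spend it on projecting the vectors at random to $\R^{2q+1}$, a standard rounding procedure (see \cite{BOV,OV}). Since the entries of $\gamma$ are small, the nonlinear part of the rounding can be cancelled exactly by a local correlation.

\begin{proof}[Proof of part b) of Theorem \ref{main}]
The case $q=0$ is \cite[Theorem 0.1 b)]{GJPV}, so let $q\geq1$ and $k=2q+1$. If $\alpha\geq1$, then $\gamma$ is a submatrix of a sample with limiting ratio $3/4>2/k$. Hence we may assume that $2/k<\alpha<1$.

We apply Lemma \ref{hermite} to $F(\xi)=\xi/\|\xi\|$ on $\R^k$. This gives a function $\phi(r)=\sum_{j\text{ odd}}c_jr^j$ with $c_j\geq0$, $\sum_jc_j=1$ and $c_1=\mu_k^2/k$, where $\mu_k=\E\|\xi\|$. From $\mu_{k+2}=\frac{k+1}k\mu_k$ and $(k+1)^2(k-\frac12)<k^2(k+\frac32)$, we see that $\mu_k^2/(k-\frac12)$ decreases when $k$ is replaced by $k+2$. Its limit is $1$, and therefore
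$$c_1\geq1-\frac1{2k}>1-\frac\alpha4.$$

Fix $t$ with $1-\alpha/4<t<c_1$. By Proposition \ref{tracenorm}, with high probability $\gamma_{i,j}=t\langle x_i,y_j\rangle$ for some unit vectors. Let Alice and Bob share a standard gaussian matrix $R$ with $k$ rows, and apply Proposition \ref{clifford} to the unit vectors $F(Rx_i)$ and $F(Ry_j)$ of $\R^k$. Using $q$ EPR pairs, they obtain the correlation $\gamma'=(\phi(\gamma_{i,j}/t))_{i,j}$. We can write it as
$$\gamma'=\frac{c_1}t\gamma+Y,\qquad|Y_{i,j}|\leq|\gamma_{i,j}/t|^3.$$

The spherical cap bound $\Pr(|\gamma_{i,j}|\geq x)\leq2e^{-mx^2/2}$ shows that, with high probability, $\max_{i,j}|\gamma_{i,j}|=O(\sqrt{\ln n/n})$. The rows of $Y$ then have norm $O((\ln n)^{3/2}/n)$. By Lemma \ref{local}, the matrix $\gamma''=-\frac t{c_1-t}Y$ is local for large $n$. Finally,
$$\gamma=\frac t{c_1}\gamma'+\Big(1-\frac t{c_1}\Big)\gamma'',$$
which is the required realization. The bound on $E(\gamma)$ follows by taking $q=\lfloor\frac1\alpha+\frac12\rfloor$.
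\end{proof}

\section{The extremality threshold: Theorem \ref{second}}\label{sec:extreme}

In this section $m\geq2$ and $n$ are arbitrary, and $N=m(m+1)/2$ is the dimension of the space of real symmetric $m\times m$ matrices. We say that two families $(u_i)$ and $(v_j)$ are \emph{quadratically separated} if there exists a symmetric matrix $F$ such that
$$\langle Fu_i,u_i\rangle>0>\langle Fv_j,v_j\rangle\quad\text{for all }i,j.$$
For vectors in general position, this property decides between the two alternatives of Theorem \ref{second}. The argument for part (ii) below follows Tsirelson's analysis of extreme correlations \cite{Tsirelson} (see also \cite{GLL}).

\begin{prop}\label{dichotomy}
Let $u_1,\dots,u_n,v_1,\dots,v_n$ be unit vectors in $\R^m$ such that any $N$ or fewer of the matrices $u_iu_i^T,v_jv_j^T$ are linearly independent, and let $\gamma$ be given by (\ref{model}).
\begin{itemize}
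\item[(i)] If the two families are quadratically separated, then the conclusions of Theorem \ref{second} a) hold.
\item[(ii)] Otherwise, the conclusions of Theorem \ref{second} b) hold.
\end{itemize}
\end{prop}

\begin{proof}
(i) For small $\tau>0$, the vectors $e^{-\tau F}u_i$ and $e^{\tau F}v_j$ have norm less than $1$ and still define $\gamma$. Thus $\gamma=t\gamma'$ for some $t<1$ and some $\gamma'$ given by vectors in the unit ball of $\R^m$. The zero matrix is local, and it is an interior point of $\Q$ by Lemma \ref{local}. Hence $\gamma$ is an interior point, and $E(\gamma)\leq t\lfloor m/2\rfloor$ by Proposition \ref{clifford}.

(ii) Call $z_1,\dots,z_{2n}$ the matrices $u_iu_i^T$ and $-v_jv_j^T$. By the separation theorem, some convex combination $\sum_lc_lz_l$ vanishes. At least $N+1$ of its coefficients are nonzero, so the corresponding $z_l$ span all symmetric matrices. We write $-\sum_lz_l=\sum_lc_l'z_l$, with $c'$ supported where $c$ is nonzero. For small $\tau>0$, the numbers $c_l+\tau(1+c_l')$ are all positive and again give a vanishing combination. So there exist $\mu_i,\nu_j>0$ such that
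$$\Sigma:=\sum_i\mu_iu_iu_i^T=\sum_j\nu_jv_jv_j^T.$$
The $2n$ vectors together span $\R^m$. Hence $\Sigma$ is invertible, and each of the two families spans $\R^m$. Note also that $\sum_i\mu_i=\sum_j\nu_j=\tr\Sigma$.

Consider the Bell functional $\Pi_{i,j}=\mu_i\nu_j\langle u_i,\Sigma^{-1}v_j\rangle$, whose value on $\gamma$ is $\tr\Sigma$. Let $\hat U$ and $\hat V$ be the matrices with rows $\sqrt{\mu_i}\,\Sigma^{-1/2}u_i$ and $\sqrt{\nu_j}\,\Sigma^{-1/2}v_j$, so that $\hat U^T\hat U=\hat V^T\hat V=\Id$. Given vectors $a_i,b_j$ in the unit ball of a euclidean space, let $\hat a$ and $\hat b$ have rows $\sqrt{\mu_i}\,a_i$ and $\sqrt{\nu_j}\,b_j$. Then
$$\sum_{i,j}\Pi_{i,j}\langle a_i,b_j\rangle=\langle\hat U^T\hat a,\hat V^T\hat b\rangle\leq\|\hat a\|_2\|\hat b\|_2\leq\tr\Sigma.$$
If equality holds, then all $a_i,b_j$ are unit vectors, and $\hat a=\hat UZ$, $\hat b=\hat VZ$ for one and the same matrix $Z$. In other words, there exists a linear map $L$ such that
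\begin{equation}\label{linear}
a_i=Lu_i,\qquad b_j=Lv_j,\qquad\|a_i\|=\|b_j\|=1.
\end{equation}
The symmetric matrix $L^TL-\Id$ is then orthogonal to all the $z_l$, so it vanishes and $\langle a_i,b_j\rangle=\gamma_{i,j}$. This proves that $\gamma$ is exposed. In particular, every pure strategy occurring with positive weight in a decomposition of $\gamma$ produces $\gamma$ itself.

Let $(K,A,B)$ be a pure strategy which produces $\gamma$. After compressing to the support of $K$, we may assume that $K$ is invertible. We apply (\ref{linear}) to $a_i=A_iK$ and $b_j=KB_j$, with the real part of the Hilbert--Schmidt inner product. The norm conditions give $A_i^2=B_j^2=\Id$. Since each family spans $\R^m$, we can write
$$Lw=X(w)K=KY(w),\qquad w\in\R^m,$$
where $X(w)$ and $Y(w)$ are self-adjoint and linear in $w$. Taking adjoints gives $KX(w)=Y(w)K$, and so
$$X(w)K^2=KY(w)K=K^2X(w).$$
Therefore $X(w)$ commutes with $K$, and $X=Y$.

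It follows that the matrix valued quadratic form $X(w)^2-\|w\|^2\,\Id$ vanishes at all $u_i$ and $v_j$. As the $z_l$ span the symmetric matrices, it vanishes identically. So the values of $X$ on an orthonormal basis are $m$ anticommuting self-adjoint unitaries which preserve every eigenspace of $K$. By Proposition \ref{clifford}, the multiplicity of each Schmidt coefficient is a multiple of $2^{\lfloor m/2\rfloor}$. This gives the factorization of the state and the bound $\Ent(K)\geq\lfloor m/2\rfloor$. The inequality $E(\gamma)\leq\lfloor m/2\rfloor$ also follows from Proposition \ref{clifford}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
A nonzero quadratic form vanishes only on a null subset of the sphere. Hence the independence hypothesis of Proposition \ref{dichotomy} holds almost surely. Let $\pi(a,b)$ be the probability that two families of $a$ and $b$ independent uniform unit vectors are quadratically separated. This function is nonincreasing in each variable, and we have to estimate $\pi(n,n)$.

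Take $M=n+N$ independent uniform unit vectors and assign each of them to one of the two families by a fair coin. Theorem \ref{wendel}, applied to their rank one projections, gives
$$\E\,\pi(S_M,M-S_M)=\Pr(S_{M-1}\leq N-1).$$
Put $\theta=\exp\big(-\frac{(n-N)^2}{2(n+N)}\big)$, and let $\Omega$ be the event $|S_M-M/2|\leq|n-N|/2$. By Hoeffding's inequality, $\Pr(\Omega^c)\leq2\theta$.

If $n>N$, then on $\Omega$ both families have at most $n$ elements. Using Hoeffding's inequality once more,
$$\pi(n,n)\leq\Pr(S_{M-1}\leq N-1)+2\theta\leq3\theta.$$
If $n<N$, then on $\Omega$ both families have at least $n$ elements, and
$$1-\pi(n,n)\leq\Pr(S_{M-1}\geq N)+2\theta\leq3\theta.$$
In both cases the result follows from Proposition \ref{dichotomy}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAV} A. R. Asadi, E. Abbe, S. Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, Advances in Neural Information Processing Systems 31 (2018).

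\bibitem{BP} C. Bamps, S. Pironio, \emph{Sum-of-squares decompositions for a family of Clauser--Horne--Shimony--Holt-like inequalities and their application to self-testing}, Phys. Rev. A 91 (2015), 052111.

\bibitem{Bell} J. S. Bell, \emph{On the Einstein Podolsky Rosen paradox}, Physics 1 (1964), 195--200.

\bibitem{BBT} J. Bri\"et, H. Buhrman, B. Toner, \emph{A generalized Grothendieck inequality and nonlocal correlations that require high entanglement}, Comm. Math. Phys. 305 (2011); arXiv:0901.2009.

\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho, F. Vallentin, \emph{Grothendieck inequalities for semidefinite programs with rank constraint}, Theory Comput. 10 (2014), 77--105.

\bibitem{Brunner} N. Brunner, S. Pironio, A. Ac\'in, N. Gisin, A. A. M\'ethot, V. Scarani, \emph{Testing the dimension of Hilbert spaces}, Phys. Rev. Lett. 100 (2008), 210503.

\bibitem{BZV} Y. Bu, S. Zou, V. V. Veeravalli, \emph{Tightening mutual information-based bounds on generalization error}, IEEE J. Sel. Areas Inf. Theory 1 (2020), 121--130.

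\bibitem{Cover} T. M. Cover, \emph{Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition}, IEEE Trans. Electron. Comput. EC-14 (1965), 326--334.

\bibitem{DS} K. R. Davidson, S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317--366.

\bibitem{GJPV} C. E. Gonz\'alez-Guill\'en, C. H. Jim\'enez, C. Palazuelos, I. Villanueva, \emph{Sampling quantum nonlocal correlations with high probability}, Comm. Math. Phys. 344 (2016); arXiv:1412.4010.

\bibitem{GLPV} C. E. Gonz\'alez-Guill\'en, C. Lancien, C. Palazuelos, I. Villanueva, \emph{Random quantum correlations are generically non-classical}, Ann. Henri Poincar\'e 18 (2017); arXiv:1607.04203.

\bibitem{GLL} S. Gribling, D. de Laat, M. Laurent, \emph{Matrices with high completely positive semidefinite rank}, Linear Algebra Appl. 513 (2017); arXiv:1605.00988.

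\bibitem{HM} U. Haagerup, S. M\"oller, \emph{The law of large numbers for the free multiplicative convolution}, Operator Algebra and Dynamics, Springer Proc. Math. Stat. 58, 2013.

\bibitem{MS} J. A. Mingo, R. Speicher, \emph{Free Probability and Random Matrices}, Fields Institute Monographs 35, Springer, 2017.

\bibitem{MZ} A. Montanari, K. Zhou, \emph{Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks}, arXiv:2206.06526.

\bibitem{OV} D. Ostrev, T. Vidick, \emph{Entanglement of approximate quantum strategies in XOR games}, Quantum Inf. Comput. 18 (2018); arXiv:1609.01652.

\bibitem{Slofstra} W. Slofstra, \emph{Lower bounds on the entanglement needed to play XOR non-local games}, J. Math. Phys. 52 (2011); arXiv:1007.2248.

\bibitem{Talagrand} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996), 587--600.

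\bibitem{Tsirelson} B. S. Tsirelson, \emph{Quantum analogues of the Bell inequalities. The case of two spatially separated domains}, J. Soviet Math. 36 (1987), 557--570.

\bibitem{Wendel} J. G. Wendel, \emph{A problem in geometric probability}, Math. Scand. 11 (1962), 109--111.

\end{thebibliography}

\end{document}
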